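\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{The Shape of the Exact Erlang-A Staffing Curve\\ for a Delay-Probability Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the shape of the number of servers that an $M/M/N+M$ queue needs to attain a delay probability $\eps$, as a function of the offered load. The result covers every target $\eps$, service rate $\mu$ and abandonment rate $\theta\in(0,\infty)$, with the number of servers extended to real values by the usual integral formula. Let $\eps^*=(1+\sqrt{\theta/\mu})^{-1}$ be the many-server limit of the delay probability under balanced staffing. If $\theta\le\mu$, the curve is concave for $\eps\le\eps^*$ and has exactly one inflection point otherwise. If $\theta>\mu$, there is a second threshold $\eps_c\in(0,\eps^*)$: the curve is concave for $\eps\le\eps_c$, has exactly two inflection points for $\eps_c<\eps<\eps^*$, and has exactly one for $\eps\ge\eps^*$.
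\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Service systems are often staffed so that only a prescribed fraction of customers has to wait. When waiting customers may give up, the standard model is the $M/M/N+M$ queue, or Erlang-A model. It has Poisson arrivals of rate $\lambda$, $N$ exponential servers of rate $\mu$, and independent exponential patience times of rate $\theta\in(0,\infty)$. Write $\rho=\lambda/\mu$ for the offered load and $\gamma=\theta/\mu$. The steady-state probability of delay is
\begin{align}\label{eq:P}
P(N,\rho)=\Big(1+\frac{I_-}{I_+}\Big)^{-1},\qquad
I_-=\int_0^\infty e^{Nx-\rho(e^x-1)}dx,\qquad
I_+=\int_0^\infty e^{-Nx+\rho(1-e^{-\gamma x})/\gamma}dx .
\end{align}
This formula goes back to~\cite{BH}. The form above is obtained from Lemmas~1 and~2(b) of Gopalakrishnan and Zhong~\cite{GZ}: $I_+$ is their $\mu J$, and the Erlang-C formula satisfies $C(N,\rho)^{-1}=1+(N-\rho)I_-$ in both overstaffed and understaffed systems.

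We use~\eqref{eq:P} for all real $N>0$. The ratio $I_-/I_+$ increases strictly from $0$ to $\infty$ with $N$. Hence each target $\eps\in(0,1)$ determines a unique \emph{staffing curve} $N_\eps$ through
\begin{align*}
P\big(N_\eps(\rho),\rho\big)=\eps,\qquad \rho>0 .
\end{align*}
The smallest integer number of servers that meets the target is $\lceil N_\eps(\rho)\rceil$.

The staffing curve is well understood for large loads. Following Halfin and Whitt~\cite{HW}, Garnett, Mandelbaum and Reiman~\cite{GMR} found the limit of $P$ under square-root staffing. This gives $N_\eps(\rho)=\rho+\beta_\eps\sqrt\rho+o(\sqrt\rho)$ (see also~\cite{MZ}), and the next, constant term was computed in~\cite{ZLZ}. Proposition~1 of~\cite{GZ} treats general rules $N=\rho+f(\rho)$. It shows that the limiting delay probabilities of overstaffed and understaffed systems are separated by
\begin{align}\label{eq:star}
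\eps^*:=\Big(1+\sqrt{\theta/\mu}\Big)^{-1},
\end{align}
which is the limit when $f(\rho)=o(\sqrt\rho)$. Thus the approximation $\rho+\beta_\eps\sqrt\rho$ is concave for $\eps<\eps^*$ and convex for $\eps>\eps^*$. Concavity is a strong form of economies of scale: each additional unit of load needs fewer additional servers than the one before. We ask whether the asymptotic constant $\eps^*$ also decides this for the exact curve, at every load.

Earlier exact results mostly move $(N,\rho)$ along a prescribed path. For the Erlang-B and Erlang-C models they include the benefits of pooling~\cite{SW}, convexity in $N$ at fixed load~\cite{JD} or fixed utilization~\cite{Harel}, and monotonicity along square-root rules~\cite{DAuria}. Convexity in capacity with abandonment is studied in~\cite{APS}. The closest work we know concerns the case $\theta=\mu$, where $P(N,\cdot)$ is the gamma distribution function with shape $N$. There, Pinelis~\cite{Pinelis} studied monotonicity along the lines $N-\rho=\text{const}$, and Berg and Pedersen~\cite{BP06,BP08} proved that the median is convex in the shape. In our notation, their theorem says that $N_{1/2}$ is concave when $\theta=\mu$.

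In this paper we find the shape of $N_\eps$ for all $\eps$ and all $\theta/\mu$. The answer depends on how patience compares with service time.
\begin{enumerate}
\item[(i)] If $\theta\le\mu$, then $\eps^*$ is the exact threshold for concavity.
\item[(ii)] If $\theta>\mu$, there is still a threshold, but it is strictly smaller than $\eps^*$. For targets in between, the curve is concave, then convex, then concave again.
\end{enumerate}

Our main tool is classical: the rule of signs for Laplace transforms~\cite[Part~V]{PS}, in the form of the cut criterion of~\cite{KN}. We apply it along tangent lines of the staffing curve. The change of variables that produces a Laplace transform extends one used in~\cite{BP06}.
\medskip

\noindent\textbf{Notation.} Throughout, $r=\sqrt\gamma$ and $K=(1-\eps)/\eps$, so that $\eps\le\eps^*$ if and only if $K\ge r$. The safety staffing is $f_\eps(\rho)=N_\eps(\rho)-\rho$, abbreviated to $f$ when $\eps$ is fixed. A function on an interval belongs to the class $\cS_n$ if the interval can be cut into $n+1$ consecutive, possibly empty, subintervals on which the function is alternately nonnegative and nonpositive, being nonnegative on the last. Thus $\cS_1$, $\cS_2$ and $\cS_3$ correspond to the sign patterns $(-,+)$, $(+,-,+)$ and $(-,+,-,+)$, and $\cS_n\subset\cS_{n+1}$.

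\section{Main Result}\label{sec:main}

Let
\begin{align*}
\cD_\eps=\{\rho>0:\ N_\eps''(\rho)>0\}
\end{align*}
be the set of loads at which the marginal staffing requirement is rising. The function $N_\eps$ is real analytic and not affine (Lemma~\ref{lem:basic}), so it is strictly concave on every interval disjoint from $\cD_\eps$.

\begin{theorem}\label{thm:main}
Let $\mu,\theta\in(0,\infty)$ and $\eps\in(0,1)$. Below, $0<\rho_1<\rho_2<\infty$ depend on $\eps$ and $\theta/\mu$.
\begin{enumerate}
\item[(a)] If $\theta\le\mu$, then
\begin{align*}
\cD_\eps=\begin{cases}\emptyset,&\eps\le\eps^*,\\ (\rho_1,\infty),&\eps>\eps^*.\end{cases}
\end{align*}
\item[(b)] If $\theta>\mu$, there is a number $\eps_c$, depending only on $\theta/\mu$, such that $\big(1+\sqrt{3\theta/\mu}\big)^{-1}\le\eps_c<\eps^*$ and
\begin{align*}
\cD_\eps=\begin{cases}\emptyset,&\eps\le\eps_c,\\ (\rho_1,\rho_2),&\eps_c<\eps<\eps^*,\\ (\rho_1,\infty),&\eps\ge\eps^*.\end{cases}
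\end{align*}
\end{enumerate}
\end{theorem}
The proof occupies Section~\ref{sec:proof}. It gives no closed form for $\eps_c$ in~(b), and the constant $3$ has not been optimized.

\section{Implications of Theorem~\ref{thm:main}}\label{sec:impl}

Concavity has a direct meaning for whole numbers of servers. The largest load that $n$ servers can take while meeting the target is $N_\eps^{-1}(n)$. When $\cD_\eps$ is empty this sequence is strictly convex, so every added server supports more new traffic than the previous one did.

A weaker form of economies of scale is that merging two systems with the same $\mu$, $\theta$ and $\eps$ saves servers. For this property, $\eps^*$ is the threshold at every level of patience.

\begin{proposition}\label{prop:pool}
Let $\mu,\theta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\eps\le\eps^*$, then $N_\eps(\rho)/\rho$ is strictly decreasing, and $N_\eps(\rho+\rho')<N_\eps(\rho)+N_\eps(\rho')$ for all $\rho,\rho'>0$.
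\item[(b)] If $\eps>\eps^*$, there is $\rho^\circ\in(0,\infty)$ such that $N_\eps(\rho)/\rho$ strictly decreases on $(0,\rho^\circ]$ and strictly increases on $[\rho^\circ,\infty)$. Moreover, $N_\eps(2\rho)-2N_\eps(\rho)\to\infty$ as $\rho\to\infty$.
\item[(c)] The safety staffing $f_\eps$ is nondecreasing for every $\eps<\eps^*$ if and only if $\theta\le\mu$.
\end{enumerate}
\end{proposition}
This is proved in~\ref{app:impl}. By~(b), a planner whose only constraint is a delay target above $\eps^*$ has a unique most efficient pool size.

When $\theta>\mu$ and $\eps_c<\eps<\eps^*$, the two forms of economies of scale differ. Pooling always helps, but the marginal staffing requirement rises over a bounded range of loads. No rule of the form $\rho+\beta\sqrt\rho+\text{const}$ can show this, because its second derivative never changes sign.

\begin{remark}
The theorem of Berg and Pedersen~\cite{BP08} is the point $\theta=\mu$, $\eps=\eps^*=1/2$ of Theorem~\ref{thm:main}(a). It is extremal in two directions. Concavity fails if $\eps$ is increased, and it also fails if $\theta$ is increased while $\eps$ is kept equal to $\eps^*$.
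\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use the coordinates $s=N-\rho$ and $\rho$. For $x\ge0$, put
\begin{align*}
V_-(x)=e^x-1-x,\qquad V_+(x)=\frac{e^{-\gamma x}-1+\gamma x}{\gamma},\qquad\text{so that}\qquad
I_\pm(s,\rho)=\int_0^\infty e^{\mp sx-\rho V_\pm(x)}dx .
\end{align*}
The graph $s=f_\eps(\rho)$ is the set where $I_-=KI_+$. Under $\E_\pm$, let $X$ have the density proportional to the integrand of $I_\pm$, and write $V_\pm$ for $V_\pm(X)$ inside expectations. These densities decay at least exponentially, which justifies the differentiations and integrations by parts below. Define
\begin{align*}
m_\pm=\E_\pm X,\qquad \eta=\frac{\E_-V_-}{\E_-[XV_-']} .
\end{align*}

We deduce the theorem from four lemmas and prove them afterwards.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $f_\eps(\rho)$ is real analytic in $(\rho,\eps)$, and $f'>-1$.
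\item[(b)] As $\rho\downarrow0$, $f(\rho)\to0$ and $f(\rho)/\rho\to\infty$.
\item[(c)] $\rho f'<f/2$ and $\rho f'<\eta f$, where $\eta$ is evaluated at $(f(\rho),\rho)$. In particular, $f'(\rho)\ge0$ implies $f(\rho)>0$.
\item[(d)] As $\rho\to\infty$, $f(\rho)/\sqrt\rho$ decreases strictly to a finite limit $\beta_\eps$, which has the sign of $\eps^*-\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:flat}
Suppose that $f''(\rho)=0$. If $f'(\rho)\le0$, then $f'''(\rho)>0$. If $f'''(\rho)=0$, then $f''''(\rho)<0$.
\end{lemma}

\begin{lemma}\label{lem:bounds}
\begin{enumerate}
\item[(a)] If $\gamma\le1$ and $K\ge r$, or if $\gamma>1$ and $K\ge\sqrt3\,r$, then $f'>0$ and $f''<0$ on $(0,\infty)$.
\item[(b)] If $\gamma>1$ and $K=r$, then $f(\rho)\to r/3$ as $\rho\to\infty$, and $f(\rho)>r/3$ for all large $\rho$.
\end{enumerate}
\end{lemma}

Call a pair $(\rho,\eps)$ \emph{good} if $f_\eps'(\rho)\ge0$ and $f_\eps''(\rho)\le0$.

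\begin{lemma}\label{lem:target}
If $(\rho,\eps)$ is good and $0<\tilde\eps<\eps$, then $(\rho,\tilde\eps)$ is good.
\end{lemma}

Since $f(\rho)=O(\sqrt\rho)$ as $\rho\to\infty$, we have the following fact, which is used twice:
\begin{align}\label{eq:halfline}
\text{if $f$ is concave on a half-line $(\rho_0,\infty)$, then $f'\ge0$ there.}
\end{align}

\begin{itemize}[leftmargin=1.5em]
\item \textbf{The targets with $\cD_\eps=\emptyset$ form an interval $(0,\eps_c]$.}
If $\cD_\eps=\emptyset$, then every pair $(\rho,\eps)$ is good by~\eqref{eq:halfline}. Lemma~\ref{lem:target} then gives $\cD_{\tilde\eps}=\emptyset$ for all $\tilde\eps<\eps$. Also $f>0$ by Lemma~\ref{lem:basic}(c), so $\eps\le\eps^*$ by Lemma~\ref{lem:basic}(d). The set of such targets is closed in $(0,1)$ by continuity, and it is nonempty by Lemma~\ref{lem:bounds}(a). It therefore equals $(0,\eps_c]$ for some $\eps_c\le\eps^*$. Lemma~\ref{lem:bounds}(a) gives $\eps_c=\eps^*$ if $\gamma\le1$, and $\eps_c\ge(1+\sqrt{3\gamma})^{-1}$ if $\gamma>1$.

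\item \textbf{A nonempty $\cD_\eps$ is an interval.}
Suppose not. Then there are $\rho_L<\rho_R$ in $\cD_\eps$ with a zero of $f_\eps''$ between them. At the first such zero $f_\eps'''\le0$, so $f_\eps'>0$ there by Lemma~\ref{lem:flat}. Hence the set of good pairs in $[\rho_L,\rho_R]\times[\eps,1)$ is nonempty. A good pair $(\rho,\tilde\eps)$ has $f_{\tilde\eps}(\rho)>0$, that is, $\tilde\eps<P(\rho,\rho)$. As $P(\rho,\rho)$ is bounded away from $1$ on $[\rho_L,\rho_R]$, this set is compact.

Choose a member $(\hat\rho,\hat\eps)$ with $\hat\eps$ maximal. The pairs $(\rho_L,\eps)$ and $(\rho_R,\eps)$ are not good, so $\rho_L<\hat\rho<\rho_R$ by Lemma~\ref{lem:target}. We claim that $f=f_{\hat\eps}$ satisfies $f'>0$ and $f''<0$ at some points arbitrarily close to $\hat\rho$.
\begin{itemize}[leftmargin=2em]
\item If $f''(\hat\rho)<0$, this holds just to the left of $\hat\rho$.
\item If $f''(\hat\rho)=f'(\hat\rho)=0$, then $f'''(\hat\rho)>0$ by Lemma~\ref{lem:flat}, and it again holds just to the left.
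\item If $f''(\hat\rho)=0<f'(\hat\rho)$, then $f'''(\hat\rho)\ne0$ or $f''''(\hat\rho)<0$ by Lemma~\ref{lem:flat}, and it holds on at least one side.
\end{itemize}
The two strict inequalities survive a small increase of the target. This contradicts the maximality of $\hat\eps$.

\item \textbf{The endpoints of $\cD_\eps$.}
A convex function with $f(0+)=0$ has $f(\rho)/\rho$ nondecreasing. So, by Lemma~\ref{lem:basic}(b), the left endpoint of a nonempty $\cD_\eps$ is positive.

If $\eps<\eps^*$, then $f$ tends to $\infty$ sublinearly. It cannot be convex on a half-line, so $\cD_\eps$ is bounded.

If $\eps>\eps^*$, then $f\to-\infty$. If $\eps=\eps^*$ and $\gamma>1$, then $f$ approaches its limit from above by Lemma~\ref{lem:bounds}(b). In both cases $f$ is not nondecreasing on any half-line, so $\cD_\eps$ is unbounded by~\eqref{eq:halfline}. In particular $\eps_c<\eps^*$ when $\gamma>1$.\done
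\end{itemize}

\subsection{Proof of Lemma~\ref{lem:basic}}

\noindent\textbf{(a)} Let $\Lambda=\log(I_-/I_+)$. Then $\partial_s\Lambda=m_-+m_+>0$, and the implicit function theorem gives analyticity and
\begin{align}\label{eq:slope}
f'=\frac{\E_-V_--\E_+V_+}{m_-+m_+}.
\end{align}
Since $V_-\ge0$ and $V_+(x)\le x$, we have $f'>-1$.

\noindent\textbf{(b)} For fixed $N>0$ and $\rho\downarrow0$, \eqref{eq:P} gives $I_+\to1/N$ and $I_-\to\infty$. Thus $P\to0$, and so $N_\eps(0+)=0$. Now take $N=L\rho$ with $L>0$ fixed. Using $I_+\ge1/N$ and substituting $t=\rho(e^x-1)$ in $I_-$,
\begin{align*}
\frac{I_-}{I_+}\le L\int_0^\infty\Big(1+\frac t\rho\Big)^{L\rho-1}e^{-t}dt\longrightarrow0\qquad(\rho\downarrow0).
\end{align*}
Hence $P(L\rho,\rho)\to1$, and $N_\eps(\rho)>L\rho$ for small $\rho$.

\noindent\textbf{(c)} Integration by parts gives $\rho\,\E_\pm[XV_\pm']=1\mp sm_\pm$. The function $V_-'$ is strictly convex, $V_+'$ is strictly concave, and both vanish at $0$. So $V_-<xV_-'/2$ and $V_+>xV_+'/2$ for $x>0$. Thus $0<\eta<1/2$, and for every $\omega\in[\eta,1/2]$,
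\begin{align*}
\rho(\E_-V_--\E_+V_+)<\omega(1+sm_-)-\omega(1-sm_+)=\omega s(m_-+m_+).
\end{align*}
By~\eqref{eq:slope}, $\rho f'<\omega f$.

\noindent\textbf{(d)} Monotonicity is the first inequality of~(c); it is the Erlang-A analogue of~\cite{DAuria}. The limit is known~\cite{GMR,GZ}, and we recall why it holds. For $s=\beta\sqrt\rho$, substituting $x=t/\sqrt\rho$ gives
\begin{align*}
\frac{I_-}{I_+}\longrightarrow\frac{\int_0^\infty e^{\beta t-t^2/2}dt}{\int_0^\infty e^{-\beta t-\gamma t^2/2}dt}\qquad(\rho\to\infty).
\end{align*}
Here monotone convergence applies, because $\rho V_\pm(t/\sqrt\rho)$ is monotone in $\rho$ and both integrals are finite for $\rho>\beta^2$. The limit is continuous and strictly increasing in $\beta$, has range $(0,\infty)$, and equals $r$ at $\beta=0$. Therefore $f(\rho)/\sqrt\rho$ tends to the value of $\beta$ at which it equals $K$.\done

\subsection{Proof of Lemmas~\ref{lem:flat} and~\ref{lem:bounds}}\label{ssec:lines}

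Fix a line $s=s_0+c\rho$ with $c>-1$, and put $\kappa=1/(1+c)$ and $U_\pm(x)=V_\pm(x)\pm cx$. Whenever $\rho>0$ and $s_0+(1+c)\rho>0$, define
\begin{align}\label{eq:F}
F(\rho):=(I_--KI_+)(s_0+c\rho,\rho)
=\int_0^\infty e^{s_0x-\rho U_-(x)}dx-K\int_0^\infty e^{-s_0x-\rho U_+(x)}dx
=\int_{-\infty}^\infty k(y)e^{-\rho y}dy ,
\end{align}
where $k$ arises from the substitutions $y=U_\pm(x)$ on the monotone branches of $U_\pm$. The last integral converges absolutely.

Both functions $U_\pm$ are strictly convex, vanish at $0$ and tend to $\infty$. If $c\ge0$ then $U_+\ge0$, and if $c\le0$ then $U_-\ge0$. Hence
\begin{align}\label{eq:negative}
\text{on $(-\infty,0)$:}\qquad k\ge0\ \text{ if }c\ge0,\qquad k\le0\ \text{ if }c\le0 .
\end{align}
For $y>0$, let $x_\pm$ be the unique positive solution of $U_\pm(x_\pm)=y$, and put
\begin{align}\label{eq:ab}
a=\kappa U_+'(x_+)=1-\kappa e^{-\gamma x_+}\in(0,1),\qquad b=\kappa U_-'(x_-)=\kappa e^{x_-}-1>0,\qquad \tau=x_-+x_+ .
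\end{align}
Since $\tau$ increases strictly with $y$, we may take it as the independent variable. We have $k(y)=\kappa\,(e^{s_0x_-}/b-Ke^{-s_0x_+}/a)$. So, for $y>0$, $k(y)$ has the sign of
\begin{align}\label{eq:h}
h(\tau)=s_0\tau-g(\tau)-\log K,\qquad\text{where}\quad g(\tau)=\log(b/a).
\end{align}
The function $g$ depends only on $c$ and $\gamma$. Its properties are collected in the next lemma, which is proved in Section~\ref{ssec:g}.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(a)] If $\gamma\le1$, then $g''<0$.
\item[(b)] If $c=0$, then $\tau$ ranges over $(0,\infty)$, and $g(0+)=-\log r$, $g'(0+)=\frac r3$, $g''(0+)=\frac{r^2(r-1)}{18(r+1)}$.
\item[(c)] If $\gamma>1$, then $-g''\in\cS_1$.
\item[(d)] If $\gamma>1$ and $c\ge0$, then $\tau g'-g<\log(\sqrt3\,r)$.
\end{enumerate}
\end{lemma}

Now let the line be tangent to $f$ at $\rho_0$, so that $c=f'(\rho_0)>-1$. Since $\partial_s(I_--KI_+)>0$, the function $F$ equals $s_0+c\rho-f(\rho)$ times a smooth positive factor. In particular $F(\rho_0)=F'(\rho_0)=0$. Also $k$ is not almost everywhere zero, because $f$ is analytic and not affine. Finally, $(-1)^jF^{(j)}(\rho_0)=\int y^jk(y)e^{-\rho_0y}dy$. Lemma~\ref{lem:sign}(b) in~\ref{app:elem} therefore shows that $k\notin\cS_1$ and that, for $n\ge2$,
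\begin{align}\label{eq:tangent}
k\in\cS_n\ \text{ and }\ f^{(j)}(\rho_0)=0\ \text{ for }2\le j<n\quad\Longrightarrow\quad(-1)^nf^{(n)}(\rho_0)<0 .
\end{align}

\noindent\textbf{Proof of Lemma~\ref{lem:flat}.}
By Lemma~\ref{lem:g}(a) and~(c), $h''\in\cS_1$ for every $\gamma$. So $h\in\cS_3$ by Lemma~\ref{lem:sign}(a). By~\eqref{eq:negative}, $k\in\cS_3$ if $c\le0$, and $k\in\cS_4$ in all cases. Apply~\eqref{eq:tangent} with $n=3$ and $n=4$.\done
\medskip

\noindent\textbf{Proof of Lemma~\ref{lem:bounds}(a).}
If $\gamma\le1$, then $h$ is convex, so $h\in\cS_2$. If in addition $c=0$ and $K\ge r$, then $h(0+)=\log(r/K)\le0$, so $h\in\cS_1$. If $\gamma>1$, $c\ge0$ and $K\ge\sqrt3\,r$, then
\begin{align*}
(h/\tau)'=(\log K+g-\tau g')/\tau^2>0
\end{align*}
by Lemma~\ref{lem:g}(d), so $h\in\cS_1$.

Under either hypothesis, a tangent with $c=0$ would thus have $k\in\cS_1$, which is impossible. Hence $f'$ never vanishes, and $f'>0$ by Lemma~\ref{lem:basic}(b). Every tangent then has $c>0$ and $k\in\cS_2$, and~\eqref{eq:tangent} gives $f''<0$.\done
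\medskip

\noindent\textbf{Proof of Lemma~\ref{lem:bounds}(b).}
Use~\eqref{eq:F} with $c=0$ and $s_0\ge r/3$, without assuming tangency. Then $F(\rho)$ has the sign of $s_0-f(\rho)$, and $k=0$ on $(-\infty,0)$. By Lemma~\ref{lem:g}(b), $h(0+)=0$, $h'(0+)=s_0-r/3$ and $h''(0+)<0$. So on some interval $(0,2y_0)$ we have $k<0$ if $s_0=r/3$, and $k>0$ if $s_0>r/3$.

This interval contributes at least $e^{-\rho y_0}\int_0^{y_0}|k|$ to~\eqref{eq:F} in absolute value, while the rest of the integral is $O(e^{-2\rho y_0})$. Hence $F(\rho)$ has the same sign for large $\rho$. It follows that, for each $s_0>r/3$, eventually $r/3<f(\rho)<s_0$.\done

\subsection{Proof of Lemma~\ref{lem:target}}

Put $\delta=1/(m_-+m_+)$ and, for a constant $c$, let $D_c=\partial_\rho+c\,\partial_s$. Differentiating $\Lambda(f,\rho)=\log K$ with respect to $\log K$ gives $\partial f/\partial\log K=\delta(f(\rho),\rho)$. Hence, with $c=f'(\rho)$,
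\begin{align*}
\frac{\partial f'}{\partial\log K}=D_c\delta,\qquad \frac{\partial f''}{\partial\log K}=D_c^2\delta+f''\,\partial_s\delta .
\end{align*}
Fix $\rho$ and let $K$ increase, that is, let $\eps$ decrease. Since $\partial_\rho m_\pm=-\Cov_\pm(X,V_\pm)<0$, we have $D_0\delta>0$. So $f'(\rho)$ has a positive $K$-derivative whenever it vanishes, and once nonnegative it stays nonnegative. By the same reasoning applied to $f''(\rho)$, it suffices to show that $D_c^2\delta<0$ whenever $c=f'(\rho)\ge0$.

The map $(p_1,p_2)\mapsto(1/p_1+1/p_2)^{-1}$ is concave on $(0,\infty)^2$ and has positive partial derivatives. It is therefore enough to prove
\begin{align}\label{eq:goal}
D_c^2(1/m_+)<0\qquad\text{and}\qquad D_c^2(1/m_-)<0 .
\end{align}
By Lemma~\ref{lem:basic}(c), at the point in question
\begin{align}\label{eq:apriori}
s>0,\qquad 0\le c\rho<\eta s<s/2 .
\end{align}

\begin{itemize}[leftmargin=1.5em]
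\item \textbf{Step 1: $D_c^2(1/m_+)<0$ and $D_0^2(1/m_-)<0$.}
For the first claim let $(\sigma,U)=(s-c\rho,\ V_++cx)$, and for the second let $(\sigma,U)=(-s,\ V_-)$. In both cases $\sigma\ne0$ is now held fixed, and $U',U''>0$ on $(0,\infty)$. We must show that $(Z/M)''<0$ at the given load $\rho_0$, where
\begin{align*}
Z(\rho)=\int_0^\infty e^{-\sigma x-\rho U}dx,\qquad M(\rho)=\int_0^\infty xe^{-\sigma x-\rho U}dx .
\end{align*}
Let $\alpha_0+\alpha_1\rho$ be the tangent to $Z/M$ at $\rho_0$. Since $U$ is increasing, $\alpha_1>0$. Put $\varphi(t)=(e^t-1)/t$. The primitives of $e^{-\sigma x}$ and $xe^{-\sigma x}$ that vanish at $0$ are $xe^{-\sigma x}\varphi(\sigma x)$ and $xe^{-\sigma x}(\varphi(\sigma x)-1)/\sigma$. Integration by parts gives
\begin{gather*}
G(\rho):=\frac{(\alpha_0+\alpha_1\rho)M-Z}{\rho}=\int_0^\infty xe^{-\sigma x}j(x)\,e^{-\rho U(x)}\,dU(x),\\
j(x)=\frac{\alpha_1}{U'(x)}+\Big(\frac{\alpha_0}\sigma-1\Big)\varphi(\sigma x)-\frac{\alpha_0}\sigma .
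\end{gather*}
The derivative $j'$ has the sign of $(\alpha_0-\sigma)J-\alpha_1$, where $J(x)=\varphi'(\sigma x)\,U'(x)^2/U''(x)$.

The function $J$ is positive and strictly increasing. In the first case this holds because $\sigma>0$, the functions $\varphi'$ and $U'$ are positive and increasing, and $U''$ is decreasing. In the second case,
\begin{align*}
J(x)=\frac{1-(1+sx)e^{-sx}}{s^2}\Big(\frac{\sinh(x/2)}{x/2}\Big)^2 .
\end{align*}
So $j'\in\cS_1$ and $j'$ has at most one zero. Thus $j\in\cS_2$ and $j\not\equiv0$. Since $G(\rho_0)=G'(\rho_0)=0$, Lemma~\ref{lem:sign}(b) in the variable $y=U(x)$ yields
\begin{align*}
0<G''(\rho_0)=-\frac{M(\rho_0)}{\rho_0}\,(Z/M)''(\rho_0).
\end{align*}

\item \textbf{Step 2: a covariance bound.}
For the rest of the proof we drop the subscript $-$. Thus $V(x)=e^x-1-x$, and $X$ has density $q\propto e^{sx-\rho V}$ and mean $m$. We show that
\begin{align}\label{eq:cov}
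\Cov(X,XV')\le\frac2\eta\,\Cov(X,V).
\end{align}
Define
\begin{align*}
\Sigma(x)=\rho xV'(x)-sx,\qquad \ell(x)=\frac{(xV')'}{V'}=1+\frac{x}{1-e^{-x}} .
\end{align*}
Then $\Sigma$ is convex, $(xq)'=(1-\Sigma)q$, $\ell$ is increasing, and $\ell(x)\le2+x$.

Let $T(x)=\int_x^\infty(t-m)q(t)dt$, so that $\Cov(X,\phi(X))=\int_0^\infty\phi'T$. Put $L=\Cov(X,V)/\E[XV']>0$ and $Y=Lxq-T$, so that $\int V'Y=0$. The function $Y'/q=L(1-\Sigma)+x-m$ is concave, so $Y$ is successively nonincreasing, nondecreasing and nonincreasing. As $Y$ vanishes at $0$ and $\infty$, it belongs to $\cS_1$. Since $\ell$ is increasing, $\int\ell V'Y\ge0$. This says that
\begin{align}\label{eq:c1}
\frac{\Cov(X,XV')}{\Cov(X,V)}\le\frac{\E[X\ell V']}{\E[XV']}\le2+\frac{\E[X^2V']}{\E[XV']} .
\end{align}

Next let $\tilde q$ be the density proportional to $V'q$, let $\tilde m$ be its mean, and let $q_0$ be the half-normal density with mean $\tilde m$. The function
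\begin{align*}
\frac{(\log\tilde q)'(x)}{x}=\frac1{x(1-e^{-x})}+\frac sx-\rho\,\frac{e^x-1}{x}
\end{align*}
is decreasing, whereas $(\log q_0)'(x)/x$ is constant. So $(\log(q_0/\tilde q))'\in\cS_1$, and hence $q_0-\tilde q\in\cS_2$. By Lemma~\ref{lem:sign}(b), the second moment of $\tilde q$ is at most that of $q_0$, which is $\pi\tilde m^2/2$. Therefore
\begin{align}\label{eq:c2}
\frac{\E[X^2V']}{\E[XV']}\le\frac\pi2\,\tilde m\le\frac85\,\tilde m .
\end{align}

Finally, $xV'\ge(1+4x/5)V$ by Lemma~\ref{lem:elem}(d). Also $\E[XV]/\E V\ge\tilde m$, because $V/V'=1-x/(e^x-1)$ is increasing. Thus $1/\eta\ge1+4\tilde m/5$. Together with~\eqref{eq:c1} and~\eqref{eq:c2}, this proves~\eqref{eq:cov}.

\item \textbf{Step 3: $D_c^2(1/m)\le D_0^2(1/m)$.}
Let $m_2=\E X^2$. Since $\partial_s(1/m)=1-m_2/m^2$,
\begin{align*}
D_c^2(1/m)-D_0^2(1/m)=2c\,D_{c/2}\,\partial_s(1/m)=-2c\,D_{c/2}(m_2/m^2).
\end{align*}
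Define $\Omega(\phi)=\Cov\big(X^2/m_2-2X/m,\ \phi(X)\big)$ and $\omega=c\rho/(2s)$. Then
\begin{align*}
\rho\,D_{c/2}\log(m_2/m^2)=\Omega(\omega sx-\rho V),
\end{align*}
and we must show that this is nonnegative. Integration by parts gives $\Cov(X^n,\Sigma)=n\,\E X^n$, so $\Omega(\Sigma)=0$. We may therefore replace $\omega sx-\rho V$ by
\begin{align*}
\Delta=\omega sx-\rho V+(\omega+\nu)\Sigma+\nu_0=\rho(\omega xV'-V)+\nu\Sigma+\nu_0
\end{align*}
for any constants $\nu,\nu_0$. Choose them so that $\E\Delta=\E[X\Delta]=0$. Then
\begin{align*}
\nu=\rho\,\Cov(X,V-\omega XV')/m .
\end{align*}
By~\eqref{eq:apriori} we have $0\le\omega<\eta/2$, so $\nu\ge0$ by~\eqref{eq:cov}. Now
\begin{align*}
\Delta'=\rho V'\big((\omega+\nu)\ell-1\big)-\nu s .
\end{align*}
If $\Delta'$ is positive at a point, then so is $(\omega+\nu)\ell-1$, and $\Delta'$ increases from that point on. Hence $\Delta'\in\cS_1$ and $\Delta\in\cS_2$. Lemma~\ref{lem:sign}(b) gives $\Omega(\Delta)=\E[X^2\Delta]/m_2\ge0$.
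\end{itemize}
Steps 1 and 3 prove~\eqref{eq:goal}.\done

\subsection{Proof of Lemma~\ref{lem:g}}\label{ssec:g}

For $t>-1$, define
\begin{align}\label{eq:funcs}
\psi(t)=t-\log(1+t),\quad \zeta(t)=\frac{2\psi(t)}{t^2},\quad \chi(t)=(1+t)\zeta(t),\quad R(t)=(1+t)(3+t)\zeta(t)^2,\quad W=\chi+\tfrac12\log\zeta ,
\end{align}
with $\zeta(0)=1$. The inequalities we need for these functions are in Lemma~\ref{lem:elem}. Substituting~\eqref{eq:ab} into $U_\pm(x_\pm)=y$ gives
\begin{align}\label{eq:uv}
u:=\psi(-a)=u_0+\gamma\kappa y,\qquad v:=\psi(b)=u_0+\kappa y,\qquad \tau=b+\frac a\gamma+\Big(1-\frac1\gamma\Big)(1-\kappa),
\end{align}
where $u_0=\psi(\kappa-1)\ge0$. Since $\psi(a)<\psi(-a)$, the inequality $u\le v$ implies $a<b$.

Primes on $x_\pm$, $a$, $b$ and the quantities built from them denote derivatives in $\tau$. We have $x_-'=a/(a+b)$ and $x_+'=b/(a+b)$, so
\begin{align}\label{eq:ode}
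a'=\frac{\gamma(1-a)b}{a+b},\qquad b'=\frac{(1+b)a}{a+b}.
\end{align}
Put
\begin{align*}
p=\frac{ab}{a+b},\qquad A=\frac{\gamma(1-a)}{a^2}=\frac{\gamma\chi(-a)}{2u},\qquad B=\frac{1+b}{b^2}=\frac{\chi(b)}{2v}.
\end{align*}
Then $a'=paA$ and $b'=pbB$, and therefore
\begin{align*}
A'=-pA^2\,\frac{2-a}{1-a},\qquad B'=-pB^2\,\frac{2+b}{1+b},\qquad p'=\frac{p^2}2\Big(A+B+\frac{a-b}{a+b}(B-A)\Big).
\end{align*}
It follows that
\begin{align}
g'&=p(B-A),\label{eq:g1}\\
2g''&=\frac{a-b}{a+b}\,g'^2-p^2\Big(B^2\,\frac{3+b}{1+b}-A^2\,\frac{3-a}{1-a}\Big)
=\frac{a-b}{a+b}\,g'^2-\frac{p^2}4\Big(\frac{R(b)}{v^2}-\frac{\gamma^2R(-a)}{u^2}\Big).\label{eq:g2}
\end{align}

\noindent\textbf{Proof of (a).} For $\gamma\le1$, \eqref{eq:uv} gives $\gamma v\le u\le v$. Hence $a<b$ and $\gamma/u\le1/v$. Since $R(-a)<3<R(b)$ by Lemma~\ref{lem:elem}(b), the right side of~\eqref{eq:g2} is negative.
\medskip

\noindent\textbf{Proof of (b).} For $c=0$ we have $u=\gamma y$ and $v=y$. As $y\downarrow0$, $a\sim r\sqrt{2y}$, $b\sim\sqrt{2y}$ and $\tau\to0$, so $g\to-\log r$. Since $\chi(t)=1+t/3+O(t^2)$, \eqref{eq:g1} gives $g'\sim ab/(6y)\to r/3$. Since $R(t)=3+O(t^3)$ and $p^2=O(y)$, the last term of~\eqref{eq:g2} is $O(\sqrt y)$. Hence $2g''\to\frac{r-1}{r+1}\cdot\frac{r^2}9$.
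\medskip

\noindent\textbf{Proof of (c).} Let $w=a/b=e^{-g}$ and $\bar w=\gamma/w$. For $\gamma>1$ we have $u\le\gamma v$. Since $a^2<2u$ and $b^2>2v$, this gives $w<r<\bar w$. By~\eqref{eq:g1}, $(a+b)g'=(1+b)w-(1-a)\bar w$, so
\begin{align*}
w-g'=\frac{(1-a)(\bar w-w)}{a+b}>0,\qquad \frac{1+b}{1-a}=\frac{\bar w-g'}{w-g'} .
\end{align*}
Take the logarithmic derivative of the second identity, using~\eqref{eq:ode}, $w'=-g'w$ and $\bar w'=g'\bar w$. The result is an equation for $g$ that does not involve $c$:
\begin{align}\label{eq:auto}
\Big(\frac1{w-g'}-\frac1{\bar w-g'}\Big)g''=H(w,g'),\qquad
H(w,t):=\frac{w+\gamma}{w+1}-\frac{tw}{w-t}-\frac{t\gamma}{\gamma-tw}.
\end{align}

Consider $H$ on the region $w>0$, $t<\min(w,\gamma/w)$. There $\partial_tH<0$ and $H(w,0)>0$, and $H\to-\infty$ as $t$ approaches its upper limit. So $H(w,\cdot)$ has a unique zero $S(w)\in(0,\min(w,\gamma/w))$. The function $S$ is smooth and tends to $0$ at $0$ and $\infty$.

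For fixed $t\in(0,r)$, the function $H(\cdot,t)$ is rational with numerator of degree at most $3$, and it tends to $-\infty$ at both ends of $(t,\gamma/t)$. It therefore has at most two zeros there, counted with multiplicity. A critical point of $S$ at height $t$ is a multiple zero. It is then the only zero, and $S<t$ at every other point. Consequently $S$ has exactly one critical point $w_*$, and $dS/dw$ has the sign of $w_*-w$.

We claim that $w_*>1$. Let $t=S(1)$, $z_1=t/(1-t)$ and $z_2=t\gamma/(\gamma-t)$. Then $z_1>z_2>0$ and $z_1+z_2=(1+\gamma)/2$, so $z_1>(1+\gamma)/4$. Hence
\begin{align*}
\partial_wH(1,t)=z_1^2-\frac{z_2^2}\gamma-\frac{\gamma-1}4>(\gamma-1)\Big(\frac{(1+\gamma)^2}{16\gamma}-\frac14\Big)\ge0 .
\end{align*}
So $dS/dw>0$ at $w=1$, which proves the claim.

By~\eqref{eq:auto}, $g''$ equals $S(w)-g'$ times a smooth positive factor. At a zero of $g''$ we have $w'=-S(w)w<0$, so $g'''$ has the sign of $w-w_*$ there.

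Suppose that $-g''\notin\cS_1$. Then some maximal open interval $(\tau_L,\tau_R)$ on which $g''<0$ has $\tau_R<\infty$. At $\tau_R$ we have $g''=0$ and $g'''\ge0$, so $w(\tau_R)\ge w_*$. On the interval, $g'>S(w)>0$, so $w$ is strictly decreasing. Hence $w(\tau_L+)>w_*>1$. Each possible position of $\tau_L$ now gives a contradiction.
\begin{itemize}[leftmargin=2em]
\item If $\tau_L$ corresponds to some $y>0$, then $g''=0$ and $g'''\le0$ there, so $w(\tau_L)\le w_*$.
\item If it corresponds to $y=0$ and $c\ne0$, then $u=v=u_0>0$ in the limit, so $w(\tau_L+)<1$.
\item If it corresponds to $y=0$ and $c=0$, then $g''(\tau_L+)>0$ by~(b).
\end{itemize}

\noindent\textbf{Proof of (d).} Now $\kappa\le1$ and $u\le\gamma v$. Define $z\in[0,1)$ by
\begin{align*}
z^2=1-\frac u{\gamma v}=\Big(1-\frac1\gamma\Big)\frac{u_0}v .
\end{align*}
Following~\eqref{eq:uv}, write $\tau=\tau_1+\tau_2$, where $\tau_1=b+a/\gamma$ and $\tau_2=(1-1/\gamma)(1-\kappa)\ge0$.

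Lemma~\ref{lem:elem}(a) gives $b^2\le2v(1+2b/3)$ and $a^2/\gamma\le2v(1-2a/3)$. Hence
\begin{align*}
p\tau_1=\frac{ab^2+ba^2/\gamma}{a+b}\le2v .
\end{align*}
Also $B-A\le(\chi(b)-\chi(-a))/(2v)$, and the right side is positive. So $\tau_1g'\le\chi(b)-\chi(-a)$.

Next, $(1-\kappa)^2\le2u_0$ gives $\tau_2^2\le2vz^2\le b^2z^2$. Since $a<1$, we also have $g'\le pB\le1/b$. So $\tau_2g'\le z$.

Finally, $2g=\log\zeta(-a)-\log\zeta(b)-\log(\gamma(1-z^2))$. Combining these three facts,
\begin{align*}
\tau g'-g\le\log r+W(b)-W(-a)+z+\tfrac12\log(1-z^2).
\end{align*}
By Lemma~\ref{lem:elem}(c), $W(b)-W(-a)\le(1-\log2)/2$. The sum of the last two terms is largest at $z=(\sqrt5-1)/2$, where $1-z^2=z$. Therefore
\begin{align*}
\tau g'-g\le\log r+\frac12\log\frac{(\sqrt5-1)e^{\sqrt5}}4<\log r+\frac12\log3,
\end{align*}
because $(\sqrt5-1)e^{\sqrt5}<1.24\times9.4<12$.\done

\appendix

\section{Sign Changes and Elementary Inequalities}\label{app:elem}

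The first lemma is classical~\cite{PS,KN}, and we include its short proof.

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item[(a)] If $\phi$ is continuously differentiable and $\phi'\in\cS_n$, then $\phi\in\cS_{n+1}$.
\item[(b)] Let $\phi\in\cS_n$ be not almost everywhere zero, with $\int(1+|y|^n)|\phi(y)|dy<\infty$. If $\int y^j\phi(y)dy=0$ for $0\le j<n$, then $\int y^n\phi(y)dy>0$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} (a) The function $\phi$ has the pattern $(-,+)$ on each interval where it is nondecreasing, and $(+,-)$ on each interval where it is nonincreasing. Concatenate these patterns.

(b) In the partition given by the definition of $\cS_n$, discard the intervals of length zero and merge neighbors that carry the same sign. This leaves $i\le n$ finite cut points $y_1,\dots,y_i$. The product $(y-y_1)\cdots(y-y_i)\phi(y)$ has one sign almost everywhere, so its integral is nonzero. The moment conditions force $i=n$. Thus nothing was discarded, the product is nonnegative, and its integral equals $\int y^n\phi$.\done

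\begin{lemma}\label{lem:elem}
The functions in~\eqref{eq:funcs} and $V_-$ satisfy the following.
\begin{enumerate}
\item[(a)] $1-\zeta(t)$ and $\chi(t)-1$ have the sign of $t$, and $\zeta(t)\ge(1+2t/3)^{-1}$.
\item[(b)] $R(t)-3$ has the sign of $t$, and is $O(t^3)$ as $t\to0$.
\item[(c)] $W\le1$ on $(0,\infty)$, and $W\ge(1+\log2)/2$ on $(-1,0)$.
\item[(d)] $xV_-'(x)\ge(1+4x/5)V_-(x)$ for $x\ge0$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} (a) We have $\zeta(t)=\int_0^1\frac{2x}{1+tx}dx$. The signs follow by inspecting the integrand, and the lower bound is Jensen's inequality.

(b) Let $Q=(1+t)(1+t/3)$, so that $R=3Q\zeta^2$. Then
\begin{align*}
\frac d{dt}\Big(\psi-\frac{t^2}{2\sqrt Q}\Big)=\frac t{Q^{3/2}}\Big[\frac{Q^{3/2}}{1+t}-\Big(1+t+\frac{t^2}6\Big)\Big].
\end{align*}
The two quantities being subtracted in the bracket are positive, and their squares differ by
\begin{align*}
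(1+t)\Big(1+\frac t3\Big)^3-\Big(1+t+\frac{t^2}6\Big)^2=\frac{t^3(4+t)}{108}.
\end{align*}
So the derivative is positive for $t\ne0$ and is $O(t^4)$. Hence $\zeta-Q^{-1/2}$ has the sign of $t$ and is $O(t^3)$.

(c) We have $t\zeta'/\zeta=2(1-\chi)/\chi$ and $t\chi'=2-\chi-\zeta$. Together with $R=\chi^2+2\chi\zeta$, these give
\begin{align*}
t\chi W'=1+\chi-\chi^2-\chi\zeta=\tfrac12\big(3-R-(\chi-1)^2\big).
\end{align*}
By~(b), $W$ decreases on $(0,\infty)$ from $W(0)=1$. As $t\downarrow-1$, $W\to\infty$. So the infimum of $W$ over $(-1,0)$ either equals $1$ or is attained at a critical point. At such a point $\zeta=1/\chi+1-\chi\ge1/\chi$, and thus $W\ge\chi-\frac12\log\chi\ge(1+\log2)/2$.

(d) Since $xV_-'=xV_-+x^2$, the claim is $(1-x/5)V_-\le x^2$. The Taylor coefficients of the left side are nonpositive from order $5$ on. So it is at most $x^2(1/2+x/15+x^2/120)$, which is at most $0.9x^2$ for $x\le4$. For $x\ge4$ it is at most $\max_t(1-t/5)e^t=e^4/5<16\le x^2$.\done

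\section{Proofs from Section~\ref{sec:impl}}\label{app:impl}

\noindent\textit{Proof of Proposition~\ref{prop:pool}.}
(a) By Lemma~\ref{lem:basic}(d), $f(\rho)/\sqrt\rho$ is strictly decreasing and positive. Hence $N_\eps(\rho)/\rho=1+f(\rho)/\rho$ is strictly decreasing, which implies strict subadditivity.

(b) The derivative of $N_\eps(\rho)/\rho$ has the sign of $\rho N_\eps'-N_\eps$. By Theorem~\ref{thm:main}, $N_\eps$ is strictly concave on $(0,\rho_1]$. Since $N_\eps(0+)=0$, the function $\rho N_\eps'-N_\eps$ is negative there. It is strictly increasing on $[\rho_1,\infty)$, where its derivative is $\rho N_\eps''$. It must eventually become positive, because $\beta_\eps<0$ makes $N_\eps(\rho)/\rho$ tend to $1$ from below. Let $\rho^\circ$ be its zero. Finally, $N_\eps(2\rho)-2N_\eps(\rho)\sim(2-\sqrt2)|\beta_\eps|\sqrt\rho$.

(c) For $\theta\le\mu$, apply Lemma~\ref{lem:bounds}(a). For $\theta>\mu$, Lemma~\ref{lem:bounds}(b) provides $\rho<\rho'$ with $f_{\eps^*}(\rho)>f_{\eps^*}(\rho')$. By continuity, this inequality persists for targets slightly below $\eps^*$.\done

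\end{document}
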